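# Joint Density Estimation for Mixing Spatial Fields at Irregular Sites: Normal Approximation Without Infill Restrictions and Minimax Rates

Claude

*Autonomous unpublished manuscript*

Lu and Tjøstheim (2014) proposed a kernel estimator of the joint density of a stationary field at a given lag. We show that the sampling and bandwidth assumptions of their central limit theorem are incompatible, and we develop a theory that places no restriction on the rate of infill. Under polynomial mixing and a small-ball condition, which admits Gaussian Matérn fields without a nugget, we bound the distance of the estimator from normality at every finite set of sites. For nondegenerate variance the bound has the optimal order in an effective sample size. For random sites in an expanding convex region, and a small-ball exponent below half the dimension, the variance is the sum of their term and a second term, which when positive dominates under dense sampling. Finally, for fields with bounded joint densities that are twice differentiable in the values and once in the lag near the target, we determine the minimax risk at every set of sites, up to constants that do not depend on the sites.

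KEY WORDS: Asymptotic normality; Covering number; Effective sample size; Infill asymptotics; Minimax rate; Stein's method.

## 1. INTRODUCTION

The joint density of a random field at two locations describes dependence that a covariance function cannot detect. On a lattice, kernel density estimation is well understood; see Tran (1990) and, for minimal bandwidth conditions, El Machkouri (2011). At irregular sites a given lag may never be observed, so one must also smooth over lags. Hall and Patil (1994) and Li, Genton, and Sherman (2008) did this for covariances. Takahata (1994) studied density estimation under Poisson sampling on a growing domain and also discussed joint densities.

The closest work to ours is Lu and Tjøstheim (2014), henceforth LT. Their Theorem 4 asserts asymptotic normality of a joint density estimator when the domain expands and the sites become dense. Kurisu (2019) carried their framework over to regression. For linear statistics, the effect of infill on the variance is known from Lahiri (2003) and Kurisu and Matsuda (2024). Related effects are the parametric rate of Castellana and Leadbetter (1986) for continuously observed processes, and the sparse-to-dense transition for means and covariances of functional data (Zhang and Wang 2016; in the spatial case, Dette and Hu 2026 and arXiv:2612.41558). We know of no limit theory for the joint density under unrestricted infill, and of no lower bound for this problem at arbitrary sites.

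The theorem of LT has three limitations. Its assumptions cannot all hold. Its variance omits a term that can dominate under dense sampling. Its bound on joint densities at nearby sites excludes fields that are continuous in probability. This article removes these limitations and then studies optimality.

1. Under polynomial mixing and a small-ball condition of order at least eight, we prove a normal approximation for arbitrary sites and nonnegative weights. When the variance is of order $1/I$, where $I$ is an explicit effective sample size, the Wasserstein error is $O(I^{-1/2})$. For sparse pairs we also obtain a limit of the form stated by LT, using only their type of mixing and bounded densities up to order four.
2. For $N$ random sites in a convex region of volume proportional to $n$, we obtain the variance $V_1n/(N^2b^dh^2)+V_0/n$, where $b$ and $h$ are the bandwidths. This needs smooth densities and a small-ball exponent below $d/2$. If $V_0,V_1>0$, the centered estimator is asymptotically normal whenever $b$, $h$, and this variance tend to zero.
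3. For fields with bounded joint densities, twice differentiable in the values and once in the lag, a covering number of the sites determines the minimax rate. With two derivatives in the lag, our lower bound still holds at all sites, but we match it only for random sites and for the best possible sites.

Section 2 introduces the estimators and Section 3 the assumptions. Sections 4 and 5 treat arbitrary and random sites, respectively. Section 6 concerns optimality, and the proofs are in Section 7.

## 2. METHODOLOGY

A strictly stationary field $\{Y(s):s\in\mathbb R^d\}$ is observed at distinct sites $s_1,\dots,s_N$, which may change with $N$. Write $Y_j=Y(s_j)$, and let $f(u,v;s)$ be the density of $(Y(s),Y(0))$. We fix $x,y\in\mathbb R$ and $s_0\ne0$, and estimate $f_0=f(x,y;s_0)$.

### 2.1 Estimating the Joint Density

A *pair* is an ordered pair of indices $e=(j,\ell)$ whose lag $s_e=s_j-s_\ell$ satisfies $\|s_0\|/2\le\|s_e\|\le2\|s_0\|$. Put $b_0=\min(1,\|s_0\|)/4$. Throughout, $0<b\le b_0$ and $0<h\le1$, and $E_b=\{e:\|s_e-s_0\|\le b\}$. For weights $w_e\ge0$ that sum to one and do not depend on the field, define

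$$\hat f=\sum_e w_eZ_e,\qquad Z_e=K_h(Y_j-x)K_h(Y_\ell-y),\tag{2.1}$$

where $K_h(u)=h^{-1}K(u/h)$. The estimator of LT has

$$w_e=L_e\Big/\sum_{e'}L_{e'},\qquad L_e=L\{(s_e-s_0)/b\}.\tag{2.2}$$

Their isotropic estimator is also of the form (2.1) for small $b$, if its lag kernel is nonnegative with bounded support.

### 2.2 A Framework Without Infill Restrictions

LT work in the plane. Their Assumption (II) requires the sites to be $c_1\delta_N$-separated, with $\delta_N\to0$, and their empirical distribution to converge to a fixed density. Their Assumption (IV)(b) requires $h\to0$, $Nhb\to\infty$, and $N(b/\delta_N)^2h^{\varsigma}\to0$ for a certain exponent $\varsigma<2$.

**Proposition 1.** No sequence of sites and bandwidths satisfies both of these assumptions.

We therefore measure the information in the sites directly. For $c\in\mathbb Z^d$, call $Q_c=c+[0,1)^d$ a *cell*. Write $e\in c$ if $s_\ell\in Q_c$, and let $W_c=\sum_{e\in c}w_e$. For an exponent $H\ge0$, specified in Section 3, put

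$$\kappa(r)=\min\{h^{-1},\max(1,r^{-H})\}\quad(r>0),\qquad\kappa(0)=h^{-1}.$$

The *effective sample size* $I$ is defined by

$$I^{-1}=\max_c\sup_{a,a'\in\mathbb R^d}\sum_{e\in c}w_e\,\kappa(\|s_j-a\|)\,\kappa(\|s_\ell-a'\|).\tag{2.3}$$

If $H=0$, then $\kappa(r)\le1+h^{-1}1\{r=0\}$, and so

$$I^{-1}\le\max_cW_c+2h^{-1}\max_i\sum_{e\ni i}w_e+h^{-2}\max_ew_e.\tag{2.4}$$

### 2.3 A Thinned Estimator

Inequality (2.4) suggests limiting the weight carried by any cell or site. Inspect the pairs of $E_b$ in any order. Keep a pair unless its cell already holds at least $h^{-2}$ kept pairs, or one of its sites already belongs to at least $h^{-1}$ kept pairs. The *thinned estimator* is (2.1) with equal weights on the kept pairs. Capping the weight at shared vertices was used for networked data by Wang, Guo, and Ramon (2017). Here the caps depend on the bandwidth and act at two spatial scales.

## 3. ASSUMPTIONS AND NOTATION

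For finite $S,S'\subset\mathbb R^d$, let $\alpha(S,S')$ be the strong mixing coefficient between the values of $Y$ on $S$ and on $S'$. Put $\rho=\sqrt d+2\|s_0\|$ and $\mathcal U=\{s:\|s-s_0\|\le b_0\}$. For points $t_1,\dots,t_k$, not necessarily distinct, let

$$\Pi(t_1,\dots,t_k)=\prod_{i=2}^k\kappa\Big(\min_{i'<i}\|t_i-t_{i'}\|\Big).$$

**Assumption (I)** (spatial process). There are $C_0<\infty$, $H\ge0$, an integer $p\ge4$, and $\theta>3d(p-1)/(p-3)$ such that:

(i) $\alpha(S,S')\le C_0\{1+\operatorname{dist}(S,S')\}^{-\theta}$ whenever $S$ lies in a union of two balls of radius $\rho$.

(ii) For all $h\in(0,1]$, $k\le2p$, $t_i\in\mathbb R^d$, and $z_i\in\mathbb R$,
$$P\{|Y(t_i)-z_i|\le h,\ 1\le i\le k\}\le C_0h^k\,\Pi(t_1,\dots,t_k).$$

(iii) $f$ has bounded continuous derivatives up to order two on $\mathbb R^2\times\mathcal U$.

(iv) The density of $(Y(t_1),\dots,Y(t_4))$ is jointly continuous in its arguments and in the distinct points $t_1,\dots,t_4$.

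**Assumption (II)** (random sites). The sites are $s_i=n^{1/d}U_i$, where $n=n_N\to\infty$. The $U_i$ are iid and independent of $Y$. Their density $g$ is Lipschitz on a compact convex set and zero outside it.

**Assumption (III)** (kernel functions). $K$ and $L$ are even and integrate to one, $|K(u)|\le C(1+|u|)^{-4}$, and $L$ is bounded, nonnegative, and supported in the unit ball.

**Assumption (IV)** (bandwidths for random sites). With $M=N^2b^d/n$, we have $b\to0$, $h\to0$, and $Mh^2\to\infty$.

For $H=0$, the small-ball condition (I)(ii) says that the joint densities at up to $2p$ distinct points are uniformly bounded. This holds for every $p$ if the field contains an independent additive nugget with a bounded density. Positive $H$ admits continuous fields. In particular, a centered Gaussian Matérn field of smoothness $\nu$ satisfies Assumption (I) with $H=\nu$ and every $p$ and $\theta$; see Section 7.1.

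In the plane, any $\theta>6$ suffices if (I)(ii) holds for all $p$, whereas Assumption (J) of LT requires decay faster than $r^{-10}$. In two respects we ask for more than LT: the order $2p$ exceeds four, and the bound in (I)(i) does not grow with the number of sites. Theorem 3 needs neither strengthening.

We write $\sigma^2=\operatorname{var}(\hat f)$, $\nu_K=\int K^2$, $\nu_L=\int L^2$, $\mu_K=\int u^2K(u)\,du$, and $\mu_L=\int vv^\top L(v)\,dv$. The Wasserstein-1 distance is $d_W$, and $|\cdot|$ is the maximum norm on $\mathbb Z^d$. Constants $C$ never depend on the sites, weights, or bandwidths.

## 4. ASYMPTOTICS FOR ARBITRARY SITES

### 4.1 Normal Approximation

**Theorem 1.** Under Assumptions (I)(i, ii) and (III), for all sites, weights, and $h\in(0,1]$, we have $\sigma^2\le C/I$. If $\sigma>0$, then

$$d_W\Big(\frac{\hat f-E\hat f}{\sigma},\,\mathcal N(0,1)\Big)\le\frac{C}{I^2\sigma^3}.$$

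In particular, the distance is $O(I^{-1/2})$ if $I\sigma^2$ is bounded away from zero.

*Remark 1.* The order $I^{-1/2}$ cannot be improved. Take independent observations, a uniform $K$, and equal weights on widely separated pairs. Then $\hat f$ is a multiple of a binomial variable, and its standardized law lies on a lattice with span of order $I^{-1/2}$.

*Remark 2.* The proof uses (I)(i, ii) only at the sites and does not use stationarity. In that generality, bounded densities up to order four are not enough. Take $x=y=0$, $K=\frac121_{[-1,1]}$, and $h=1/k$. Use $k^4$ independent, widely separated groups, each made of two tight clusters of $k$ sites displaced by $s_0$, with equal weights on the pairs between the two clusters. In each group let the values be iid uniform on $[-h,h]$ with probability $h^4$, and iid uniform on $[2,3]$ otherwise. All densities up to order four are at most one, and $\sigma^{-2}\asymp I\asymp k^4$. Yet $4k^2\hat f$ is binomial with parameters $k^4$ and $k^{-4}$, and has a Poisson limit.

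### 4.2 Estimating the Variance

Put $X_c=\sum_{e\in c}w_eZ_e$ and

$$\hat\sigma^2=\sum_{|c-c'|\le R}(X_c-W_c\hat f)(X_{c'}-W_{c'}\hat f).$$

**Theorem 2.** Let Assumptions (I)(i–iii) and (III) hold, with weights supported on $E_b$. Suppose that $\liminf I\sigma^2>0$, $R\to\infty$, and $R^d(b+I^{-1/3})\to0$. Then $\hat\sigma^2/\sigma^2\to1$ in probability, and $(\hat f-E\hat f)/\hat\sigma\Rightarrow\mathcal N(0,1)$.

### 4.3 The Case of Sparse Pairs

For the weights (2.2), define

$$M_1=\sum_eL_e,\quad M_2=\sum_eL_e^2,\quad D_0=\max_c\sum_{e\in c}L_e,\quad D_1=\max_i\sum_{e\ni i}L_e.$$

**Theorem 3.** Let Assumptions (I)(iii) and (III) hold, let $f_0>0$, and let the joint densities at up to four distinct sites be uniformly bounded. Suppose that $\alpha(S,S')\le\psi(\#S,\#S')\varphi\{\operatorname{dist}(S,S')\}$, with $\psi$ increasing and $\varphi$ decreasing. Suppose also that $h\to0$, $M_1=O(M_2)$, $M_1h^2\to\infty$, and, for some $c_N\ge1$,

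$$hD_1+c_N^dh^2D_0\to0,\qquad M_1^{1/2}h^{-1}\psi(2,N)\varphi(c_N)\to0.$$

Then $M_1M_2^{-1/2}h\,(\hat f-E\hat f)\Rightarrow\mathcal N(0,\nu_K^2f_0)$.

This is a limit of the form stated by LT, under conditions that can be met. For example, take a field with a finite range of dependence, a uniform $L$, a lattice of mesh $\delta\to0$ in an expanding cube, and $b=\sqrt d\,\delta$. The conditions on the sites and bandwidths reduce to $h^2/\delta^d\to0$ and $Nh^2\to\infty$.

## 5. ASYMPTOTICS FOR RANDOM SITES

In this section the weights are (2.2). Expectations, variances, and laws are conditional on the sites, while $O_P$ and $o_P$ refer to the (outer) probability of the sites. Put

$$\tau_N=\frac1{Mh^2}+\frac1n,\qquad A_q=\int g^q.$$

### 5.1 Asymptotic Bias

**Theorem 4.** Under Assumptions (I)(iii) and (II)–(IV),

$$E\hat f-f_0=\tfrac12(B_1b^2+B_2h^2)+o_P(b^2+h^2+\tau_N^{1/2}),$$

where $B_1=\operatorname{tr}(\mu_L\,\partial^2f/\partial s\,\partial s^\top)$ and $B_2=\mu_K(f_{uu}+f_{vv})$, evaluated at $(x,y;s_0)$.

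### 5.2 Asymptotic Variance

For $t\notin\{0,\pm s_0\}$, let $\Gamma(t)+f_0^2$ be the density of $(Y(s_0),Y(0),Y(t+s_0),Y(t))$ at $(x,y,x,y)$. Define

$$\Gamma_k=\int_{Q_0}\int_{Q_k}\Gamma(t'-t)\,dt'\,dt,\qquad V_0=\frac{A_4}{A_2^2}\sum_{k\in\mathbb Z^d}\Gamma_k,\qquad V_1=\frac{f_0\nu_K^2\nu_L}{A_2}.$$

The series equals $\int\Gamma$ when $\Gamma$ is integrable.

**Theorem 5.** Under Assumptions (I)–(IV) with $H<d/2$, the series converges absolutely and

$$\sigma^2=v_N+o_P(\tau_N),\qquad v_N=\frac{V_1}{Mh^2}+\frac{V_0}{n}.$$

For $d=2$, the first term is the variance of LT, evaluated with the actual density of the sites. If $V_0,V_1>0$, it is the correct asymptotic variance if and only if $(N/n)^2b^dh^2\to0$. For a centered Gaussian Matérn field with $\nu<d/2$, both constants are positive whenever $x+y\ne0$; see Section 7.3.

### 5.3 Asymptotic Normality

**Theorem 6.** Let the conditions of Theorem 5 hold, and let $\liminf v_N/\tau_N>0$, which is automatic if $V_0,V_1>0$. Then

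$$d_W\{(\hat f-E\hat f)/\sigma,\ \mathcal N(0,1)\}=O_P(\tau_N^{1/2}).$$

If also $b^4+h^4=O(\tau_N)$, then, in probability,

$$v_N^{-1/2}\big\{\hat f-f_0-\tfrac12(B_1b^2+B_2h^2)\big\}\Rightarrow\mathcal N(0,1).$$

Here $v_N$ may be replaced by $\hat\sigma^2$ if $R\to\infty$ and $R^d(b+\tau_N^{1/3})\to0$.

The sampling intensity $N/n$ may grow arbitrarily fast. The quantity $Mh^2$ in Assumption (IV) is, in order of magnitude, the expected number of pairs whose lag and values fall in the smoothing windows.

## 6. OPTIMAL RATES, BANDWIDTHS, AND SITES

For $\gamma\in\{1,2\}$, let $\mathcal P_\gamma$ be the class of stationary fields with the following properties. They satisfy (I)(i, ii) with $H=0$ and fixed $p,\theta,C_0$. On $\mathbb R^2\times\mathcal U$, the derivatives of $f$ up to order two in $(u,v)$, and those up to order $\gamma$ in $s$, are bounded by $C_0$. We take $C_0$ sufficiently large in terms of $d,s_0,p,\theta$. Smoothness is imposed only at lags near $s_0$. For given sites, let

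$$\mathcal R_\gamma=\inf_{\tilde f}\sup_{\mathcal P_\gamma}\{E(\tilde f-f_0)^2\}^{1/2},$$

where the infimum is over all estimators.

A *cover* of $E_b$ is a list of $n_0$ cells, $n_1$ sites, and $n_2$ pairs such that every $e\in E_b$ lies in a listed cell, uses a listed site, or is itself listed. Define

$$\mathcal C(b,h)=\min_{\text{covers}}(n_0+hn_1+h^2n_2),$$

$$r_\gamma=\min\Big[1,\ \inf_{b,h}\big\{b^\gamma+h^2+\mathcal C(b,h)^{-1/2}\big\}\Big],$$

with the convention $0^{-1/2}=\infty$.

**Theorem 7.** There is a constant $C$ such that, for every finite set of sites,

$$C^{-1}r_1\le\mathcal R_1\le Cr_1,\qquad \mathcal R_2\ge C^{-1}r_2.$$

If $r_1<1$, the upper bound is attained by the thinned estimator, with $K$ as in Assumption (III) and with $(b,h)$ attaining the infimum within a factor of two.

**Corollary 1.**

(a) Under Assumptions (II) and (III), with $N^2/n\to\infty$, the exact order of $\mathcal R_2$ in probability is
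$$\epsilon_N=\max\{n^{-1/2},\,(n/N^2)^{2/(6+d)}\}.$$
It is attained by the weights (2.2) with $b=h=\epsilon_N^{1/2}$.

(b) For $\gamma=1,2$, the infimum of $\mathcal R_\gamma$ over all sets of $N$ sites is of exact order $N^{-2/5}$.

(c) If the sites are separated by a fixed positive distance, $\mathcal R_\gamma$ is at least of order $N^{-1/3}$.

Thus suitably clustered sites allow the bivariate density to be estimated at the usual univariate rate, which no grid of fixed mesh can achieve.

## 7. PROOFS OF THE MAIN THEOREMS

We use two standard results. The first is due to Davydov (1968). The second follows by scaling from the bound on the second derivative of the solution of Stein's equation (Chen, Goldstein, and Shao 2011, Lemma 2.4).

**Lemma 1.** If $U$ and $V$ generate $\sigma$-fields with mixing coefficient $\alpha$, and $1/q+1/q'<1$, then $|\operatorname{cov}(U,V)|\le C\alpha^{1-1/q-1/q'}\|U\|_q\|V\|_{q'}$.

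**Lemma 2.** Let $S$ be bounded and centered, with variance $s^2>0$. If $|E\{SF(S)-s^2F'(S)\}|\le A$ for every $F$ with a 1-Lipschitz derivative, then $d_W(S/s,\mathcal N(0,1))\le2A/s^3$.

### 7.1 Proofs for Sections 2 and 3

*Proof of Proposition 1.* Some fixed disk eventually contains at least $N/2$ sites. Since the sites are $c_1\delta_N$-separated, comparing areas gives $N\le C\delta_N^{-2}$. Hence

$$N(b/\delta_N)^2h^\varsigma\ge C^{-1}(Nbh)^2\to\infty,$$

whereas the left side is required to tend to zero. □

*Verification for Matérn fields.* Let $\phi(\omega)\propto(1+\|\omega\|^2)^{-\nu-d/2}$ be the spectral density and $R_Y$ the covariance function. Take a smooth $\chi$ that equals one near the origin and vanishes for $\|t\|\ge1$.

We first use the argument of Pitt (1978). Let $r\le1$, and let $\lambda=\delta_0-\sum_ia_i\delta_{t_i}$ with all $\|t_i\|\ge r$. Fourier inversion and the Cauchy–Schwarz inequality give

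$$1=\Big|\int\chi(t/r)\,d\lambda\Big|^2\le C\int|\hat\lambda|^2\phi\,\int\frac{r^{2d}|\hat\chi(r\omega)|^2}{\phi(\omega)}\,d\omega\le Cr^{-2\nu}\operatorname{var}\Big(\int Y\,d\lambda\Big).$$

So the conditional variance of $Y(0)$ given the $Y(t_i)$ is at least $r^{2\nu}/C$. Successive conditioning yields (I)(ii) with $H=\nu$.

For $r\ge1$, every derivative of $R_Y\{1-\chi(\cdot/r)\}$ has $L^1$ norm $O(e^{-r/C})$. Its Fourier transform is therefore bounded by $Ce^{-r/C}\phi$. Linear combinations of values on two sets at distance $r$ thus have correlation $O(e^{-r/C})$. For Gaussian fields this bounds $\alpha$ (Kolmogorov and Rozanov 1960), which gives (I)(i). Parts (iii) and (iv) hold because $R_Y$ is smooth away from zero and the covariance matrices are nonsingular. □

### 7.2 Proofs for Section 4

Write $\Pi(e_1,\dots,e_q)$ for $\Pi$ evaluated at the $2q$ sites of these pairs, taken in order. Since $|K(u)|\le C\sum_{r\in\mathbb Z}(1+|r|)^{-4}1\{|u-r|\le1\}$, Assumption (I)(ii) gives

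$$E|Z_{e_1}\cdots Z_{e_q}|\le C\,\Pi(e_1,\dots,e_q),\qquad q\le p.\tag{7.1}$$

The function $\kappa$ is nonincreasing and at least one, and $\kappa(\|s_e\|)\le C$. Hence $\Pi(e)\le C$ and

$$\Pi(e_1,\dots,e_q,e)\le C\,\Pi(e_1,\dots,e_q)\sum_{a,a'}\kappa(\|s_j-a\|)\kappa(\|s_\ell-a'\|),\tag{7.2}$$

where $a,a'$ range over the sites of $e_1,\dots,e_q$.

For a scale $J>0$, define

$$\mathcal E_q(c)=\sum_{e_1,\dots,e_q\in c}w_{e_1}\cdots w_{e_q}\Pi(e_1,\dots,e_q),\qquad m_c=\sum_{q=1}^pJ^q\mathcal E_q(c),\qquad T=\sum_cm_c.$$

Put $\xi_c=J(X_c-EX_c)$, $\bar X_c=\sum_{e\in c}w_e|Z_e|$, and $\eta_c=J(\bar X_c+E\bar X_c)$. Then $|\xi_c|\le\eta_c$ and $E|\xi_c|\le2\eta_c$ pointwise.

Call two cells *distant* if $|c-c'|>r_0:=4\rho$. The sites used by cell $c$ lie within $\rho$ of $c$. Sites used by distant cells are therefore at least $|c-c'|/2\ge1$ apart. Since $\kappa=1$ on $[1,\infty)$, $\Pi$ factorizes over mutually distant cells. From (7.1) and $\eta_c^q\le CJ^q(\bar X_c^q+E\bar X_c^q)$ we obtain

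$$E\prod_i\eta_{c_i}^{q_i}\le C\prod_im_{c_i}\tag{7.3}$$

for mutually distant $c_i$ and integers $q_i\ge1$ with $\sum q_i\le p$.

The next lemma is the main step. It uses the method of Stein (1972) with successive removal of summands, as in Tikhomirov (1980), Sunklodas (2007), and Liu and Austern (2022). Our summands may be rare and of very unequal sizes, so we need a bound that is linear in $T$ and free of the number of cells. We obtain it by interpolating between (7.3) and Lemma 1.

**Lemma 3.** Under Assumptions (I)(i, ii) and (III), for every $J>0$:

(a) $\sum_c|\operatorname{cov}(\xi_c,\xi_{c+k})|\le CT(1+|k|)^{-3d/2}$ for all $k\in\mathbb Z^d$;

(b) if $\sigma>0$, then $d_W\{(\hat f-E\hat f)/\sigma,\mathcal N(0,1)\}\le CT/(J\sigma)^3$.

*Proof.* (a) For $|k|\le r_0$, use $E\xi_c^2\le Cm_c$. Otherwise, (7.3) and Lemma 1 bound the covariance by

$$C\min\big\{m_cm_{c+k},\ |k|^{-\theta(1-2/p)}(m_cm_{c+k})^{1/p}\big\}\le C(m_cm_{c+k})^{1/2}|k|^{-\theta(p-2)/(2p-2)}.$$

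Here we took a geometric mean with weight $p/(2p-2)$ on the second entry. The exponent $\theta(p-2)/(2p-2)$ exceeds $3d/2$, and summing over $c$ proves (a).

(b) Let $S=\sum_c\xi_c$, and let $F'$ be 1-Lipschitz. By Lemma 2 it suffices to prove

$$\Big|\sum_i\Big[E\xi_iF(S)-\sum_kE(\xi_i\xi_k)\,EF'(S)\Big]\Big|\le CT.\tag{7.4}$$

*Step 1: decomposition.* Fix a cell $i$. List the finitely many cells that contain pairs in order of nondecreasing distance from $i$. Let $S_{ik}$ be the sum of the $\xi_c$ listed strictly after $k$. Since $E\xi_iF(0)=0$, telescoping and Taylor's formula give

$$E\xi_iF(S)=\sum_k\big[E\xi_i\xi_kF'(S_{ik})+\operatorname{cov}(\xi_i,U_{ik})\big].$$

Here $|U_{ik}|\le\xi_k^2/2$, and $U_{ik}$ depends only on cells at distance at least $|i-k|$ from $i$. Next,

$$E\xi_i\xi_kF'(S_{ik})-E(\xi_i\xi_k)EF'(S)=\operatorname{cov}\{\xi_i\xi_k,F'(S_{ik})\}+E(\xi_i\xi_k)\,E\{F'(S_{ik})-F'(S)\}.$$

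The last term is at most $\sum_{l:|l-i|\le|k-i|}|E\xi_i\xi_k|\,E|\xi_l|$ in absolute value.

For the covariance, remove the summands of $S_{ik}$ one at a time, in order of nondecreasing distance from $\{i,k\}$. This gives $F'(S_{ik})-F'(0)=\sum_lU_{ikl}$ with $|U_{ikl}|\le|\xi_l|$. The variable $U_{ikl}$ depends only on cells that are at distance at least $|i-k|$ from $i$ and at least $\operatorname{dist}(l,\{i,k\})$ from $\{i,k\}$.

The left side of (7.4) is thus bounded by a sum of terms of three types:

$$|\operatorname{cov}(\xi_i,U_{ik})|,\qquad|E\xi_i\xi_k|\,E|\xi_l|,\qquad|\operatorname{cov}(\xi_i\xi_k,U_{ikl})|.$$

Attach the first to the triple $(i,k,k)$ and the others to $(i,k,l)$. Each triple receives at most three terms.

*Step 2: two bounds for each term.* Let $\Delta$ be the diameter of the triple, and let $m=\max(m_i,m_k,m_l)$. Every term is at most $CE\eta_i\eta_k\eta_l$. If $\Delta>2r_0$, it is also at most

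$$C\Delta^{-\theta(1-3/p)}m^{3/p}.\tag{7.5}$$

For the first two types this follows from Lemma 1, because $|i-k|\ge\Delta/2$. For the third, note that $\Delta\le|i-k|+\operatorname{dist}(l,\{i,k\})$. If the last distance is at least $\Delta/2$, apply Lemma 1 with exponents $p/2$ and $p$. Otherwise $|i-k|\ge\Delta/2$, and we apply it with exponents $p$ and $p/2$ to

$$\operatorname{cov}(\xi_i\xi_k,U_{ikl})=\operatorname{cov}\{\xi_i,\ \xi_k(U_{ikl}-EU_{ikl})\}.$$

*Step 3: summation.* There are three cases.

If $\Delta\le2r_0$, the term is at most $Cm$, and each cell belongs to a bounded number of such triples.

Suppose $\Delta>2r_0$ and two of the cells are not distant. The third is then distant from both, so (7.3) bounds the term by $Cm^2$. The geometric mean with weight $p/(2p-3)$ on (7.5) is
$$Cm\,\Delta^{-\theta(p-3)/(2p-3)}.$$
Each cell belongs to $O(\Delta^{d-1})$ such triples of diameter $\Delta$, and $\theta(p-3)/(2p-3)>d$.

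Suppose $\Delta>2r_0$ and the cells are mutually distant. Then (7.3) bounds the term by $Cm^3$. The geometric mean with weight $2p/(3p-3)$ on (7.5) is
$$Cm\,\Delta^{-2\theta(p-3)/(3p-3)}.$$
Each cell belongs to $O(\Delta^{2d-1})$ triples of diameter $\Delta$, and $2\theta(p-3)/(3p-3)>2d$.

Since $m\le m_i+m_k+m_l$, each case contributes at most $CT$. This proves (7.4). □

*Proof of Theorem 1.* We have $\mathcal E_1(c)\le CW_c$. By (7.2) and (2.3), $\mathcal E_{q+1}(c)\le C\mathcal E_q(c)/I$. With $J=I$ it follows that $m_c\le CIW_c$, so $T\le CI$. Both assertions now follow from Lemma 3. □

*Proof of Theorem 2.* Take $J=I$. We use the definition of $I$ only through $T=O(J)$, and we show that $J^2(\hat\sigma^2-\sigma^2)=o_P(J)$.

Write $J(X_c-W_c\hat f)=\xi_c+JW_c\delta_c$. By (I)(iii), $|EZ_e-EZ_{e'}|\le Cb$ on $E_b$. Hence
$$\max_c|\delta_c|\le Cb+|\hat f-E\hat f|=O_P(b+J^{-1/2}).$$
Also $\sum_c\xi_c^2=O_P(J)$ and $\sum_c(JW_c)^2\le J^2\sum_c\mathcal E_2(c)\le T$. By the Cauchy–Schwarz inequality,

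$$J^2\hat\sigma^2=\sum_{|k|\le R}\sum_c\xi_c\xi_{c+k}+O_P\{JR^d(b+J^{-1/2})\}.$$

The double sum has mean $J^2\sigma^2+O(JR^{-d/2})$, by Lemma 3(a).

To control its fluctuation, fix $k$ and $A\ge1$. Put $\zeta_c=\xi_c\xi_{c+k}1\{|\xi_c\xi_{c+k}|\le A\}$ and $m_c'=m_c+m_{c+k}$. Since $p\ge4$, we have $E\zeta_c^2\le Cm_c'$ and $E|\xi_c\xi_{c+k}-\zeta_c|\le Cm_c'/A$.

Let $r=\min(|c-c'|,|c-c'+k|,|c-c'-k|)$. If $r>r_0$, then $|\zeta_c|\le\eta_c^2+\eta_{c+k}^2$, (7.3), and Lemma 1 give

$$|\operatorname{cov}(\zeta_c,\zeta_{c'})|\le C\min(m_c'm_{c'}',\,A^2r^{-\theta})\le CA(m_c'm_{c'}')^{1/2}r^{-\theta/2}.$$

Since $\theta>2d$, it follows that $\operatorname{var}(\sum_c\zeta_c)\le CAT$, uniformly in $k$. With $A=J^{1/3}$, the sum $\sum_c\xi_c\xi_{c+k}$ differs from its mean by $O(J^{2/3})$ in $L^1$. Summing over $|k|\le R$ gives $O(R^dJ^{2/3})=o(J)$. Theorem 1 and Slutsky's lemma complete the proof. □

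*Proof of Theorem 3.* We use the characteristic function form of Stein's method, as in Bolthausen (1982) and LT. Put $m_N=M_1h^2$, $\xi_e=hM_2^{-1/2}L_e(Z_e-EZ_e)$, and $S=\sum_e\xi_e$. Then

$$|\xi_e|\le CL_em_N^{-1/2},\qquad E|\xi_e|\le CL_eh^2m_N^{-1/2},\qquad\sum_eE\xi_e^2\to v:=\nu_K^2f_0.$$

Distinct pairs in $E_b$ share at most one site. If they share none, $E|\xi_e\xi_{e'}|\le CL_eL_{e'}h^2/M_1$. If they share one, the bound is $h^{-1}$ times larger.

Let $S_e$ be the sum of the $\xi_{e'}$, $e'\ne e$, whose cells are within $2c_N+r_0$ of the cell of $e$. Put $S_e^*=S-\xi_e-S_e$. Then

$$\sum_eE|\xi_eS_e|\le C(hD_1+c_N^dh^2D_0)\to0,\qquad\max_eE|S-S_e^*|\to0.$$

For $F(z)=e^{\mathrm i\lambda z}$, uniformly over bounded $\lambda$,

$$E\xi_eF(S)=E\xi_eF(S_e^*)+E\xi_e^2F'(S_e^*)+O(E|\xi_eS_e|+E|\xi_e|^3).$$

The sites used by $S_e^*$ are at distance at least $c_N$ from those of $e$. By Lemma 1,

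$$\sum_e\big[|E\xi_eF(S_e^*)|+|\operatorname{cov}\{\xi_e^2,F'(S_e^*)\}|\big]\le CM_1m_N^{-1/2}\psi(2,N)\varphi(c_N)\to0.$$

Also $\sum_eE|\xi_e|^3=O(m_N^{-1/2})$. Hence $E\{SF(S)-vF'(S)\}\to0$. The characteristic function $\phi_N$ of $S$ therefore satisfies $\phi_N'(\lambda)+v\lambda\phi_N(\lambda)\to0$ uniformly on compact sets. Integrating gives $\phi_N(\lambda)\to e^{-v\lambda^2/2}$. □

### 7.3 Proofs for Section 5

Write $E_s$ and $\operatorname{var}_s$ for moments over the sites, and put $\lambda=n^{1/d}$. The density of a site is at most $C/n$. Since $(Nh)^2b^d=nMh^2$, for $0\le H<d/2$ we have

$$\frac{b^{-H}}{Nh}=\frac{b^{d/2-H}}{(nMh^2)^{1/2}}=o(\tau_N).\tag{7.6}$$

In particular $M^{-1}+N^{-1}=o(\tau_N)$.

For a bounded $\phi$ supported in the unit ball and a Borel set $B$, let
$$G_\phi(B)=M^{-1}\sum_e\phi\{(s_e-s_0)/b\}1\{s_\ell\in B\}.$$
Then

$$E_sG_\phi(B)=\frac{1-N^{-1}}n\int_B\int\phi(v)\,g\Big(\frac t\lambda\Big)g\Big(\frac{t+s_0+bv}\lambda\Big)dv\,dt,\tag{7.7}$$

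$$\operatorname{var}_sG_\phi(B)\le C(M^{-1}+N^{-1})P(s_1\in B).\tag{7.8}$$

To see (7.8), note that terms with two common indices contribute at most $CM^{-2}N^2(b^d/n)P(s_1\in B)$. Terms with one common index contribute at most $CM^{-2}N^3(b^d/n)^2P(s_1\in B)$. All other covariances vanish. Taking $B=\mathbb R^d$ gives

$$M^{-1}\sum_eL_e\to A_2,\qquad M^{-1}\sum_eL_e^2\to\nu_LA_2\qquad\text{in probability}.\tag{7.9}$$

*Proof of Theorem 4.* Under (II), the function $z\mapsto\int g(u)g(u+z)\,du$ is Lipschitz. Apply (7.7) and (7.8) to the components of $vL(v)$ and $vv^\top L(v)$, and use $\int vL(v)\,dv=0$. This gives

$$\sum_ew_e(s_e-s_0)=O_P(b^2/\lambda)+o_P(\tau_N^{1/2}),\tag{7.10}$$

$$\sum_ew_e(s_e-s_0)(s_e-s_0)^\top=b^2\{\mu_L+o_P(1)\}.$$

By Taylor's formula and dominated convergence, $EZ_e=f(x,y;s_e)+\frac12B_2h^2+o(h^2)$, uniformly on $E_b$. Expanding $f(x,y;s_e)$ to second order about $s_0$ proves the theorem. □

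**Lemma 4.** Under the conditions of Theorem 5, with $J=1/\tau_N$, we have $T=O_P(J)$.

*Proof.* By (7.9) we may replace $w_e$ by $L_e/M$. Fix at most $2p$ indices and condition on their sites. For a cell $c$ and points $a,a'$ determined by these sites, consider the conditional mean of

$$M^{-1}\sum_{e\in c}L_e\,\kappa(\|s_j-a\|)\,\kappa(\|s_\ell-a'\|).$$

We claim that pairs containing two, one, and none of the fixed indices contribute at most

$$\frac C{Mh^2},\qquad\frac{Cb^{-H}}{Nh},\qquad\frac Cn,\tag{7.11}$$

respectively. The first bound follows from $\kappa\le h^{-1}$. For the others, note that the integral of $\kappa(\|\cdot-a\|)^q$ over any ball of bounded radius $r$ is at most $Cr^{d-qH}$, for $q=1,2$.

With one fixed index, the other site lies in a ball of radius $b$. This gives $CM^{-1}h^{-1}(N/n)b^{d-H}$, which is the second bound. With no fixed index, we get at most

$$\frac{CN^2b^d}{Mn^2}\sup_{\|v\|\le1}\int_{Q_c}\kappa(\|t+s_0+bv-a\|)\,\kappa(\|t-a'\|)\,dt\le\frac Cn$$

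by the Cauchy–Schwarz inequality. If $s_\ell$ is further confined to a ball of radius $\delta\le1$, this last bound improves to $C\delta^{d-2H}/n$.

By (7.6), the terms in (7.11) sum to $O(\tau_N)$. Induction using (7.2) gives $E_s\sum_c\mathcal E_q(c)\le C\tau_N^{q-1}$ for $q\le p$. Markov's inequality completes the proof. □

*Proof of Theorem 5.* Write $\sigma^2=\sum_k\Sigma_k$, where $\Sigma_k=\sum_c\operatorname{cov}(X_c,X_{c+k})$, and fix $k$.

*Step 1: a limit for the sites.* For every bounded Riemann integrable $\Theta$ on $Q_0\times Q_k$, we claim that

$$\sum_c\sum_{e\in c,\ e'\in c+k}w_ew_{e'}\Theta(s_\ell-c,s_{\ell'}-c)=\frac{A_4}{A_2^2\,n}\iint\Theta+o_P(\tau_N).\tag{7.12}$$

By approximation from above and below, it suffices to take $\Theta=1_{B\times B'}$ for cubes $B$ and $B'$. By (7.8), the vector $(G_L(B+c))_c$ differs from its mean by $o_P(\tau_N^{1/2})$ in $\ell^2$. By (7.7), that mean has norm $O(n^{-1/2})$. The same holds for $B'$. Convergence of Riemann sums gives

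$$n\sum_cE_sG_L(B+c)\,E_sG_L(B'+c)\to A_4\operatorname{vol}(B)\operatorname{vol}(B').$$

The Cauchy–Schwarz inequality and (7.9) now yield (7.12).

*Step 2: identical pairs.* These occur only for $k=0$. Uniformly on $E_b$, $h^2\operatorname{var}(Z_e)\to\nu_K^2f_0$. By (7.9), they contribute $V_1/(Mh^2)+o_P(\tau_N)$.

*Step 3: close pairs.* Fix a small $\delta>0$. Call $e\ne e'$ *close* if $s_{\ell'}-s_\ell$ is within $\delta$ of $\{0,\pm s_0\}$. We have $|\operatorname{cov}(Z_e,Z_{e'})|\le C\Pi(e,e')$, and distinct pairs in $E_b$ cannot share both indices. Apply (7.2) and the last two bounds of (7.11), the latter in its improved form. The contribution of close pairs is at most $(M/\sum_eL_e)^2$ times a variable with mean $o(\tau_N)+O(\delta^{d-2H}/n)$.

*Step 4: the remaining pairs.* For $b<\delta/4$, their four sites are separated by at least $\delta/2$ and have bounded diameter. By (I)(ii, iv), stationarity, and dominated convergence,
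$$\operatorname{cov}(Z_e,Z_{e'})=\Gamma(s_{\ell'}-s_\ell)+o(1)$$
uniformly. Apply (7.12) with $\Theta=1$ and with

$$\Theta(t,t')=\Gamma(t'-t)\,1\{\operatorname{dist}(t'-t,\{0,\pm s_0\})>\delta\}.$$

Letting $h\to0$ in (I)(ii) shows that $|\Gamma(t)|\le C\{1+\operatorname{dist}(t,\{0,\pm s_0\})^{-2H}\}$, which is locally integrable. We may therefore let $\delta\to0$ after $N\to\infty$, and obtain

$$\Sigma_k=1\{k=0\}\frac{V_1}{Mh^2}+\frac{A_4\Gamma_k}{A_2^2\,n}+o_P(\tau_N).\tag{7.13}$$

*Step 5: summation over $k$.* Lemmas 3(a) and 4 give

$$\sup_k(1+|k|)^{3d/2}|\Sigma_k|=O_P(\tau_N).\tag{7.14}$$

The numbers $\Gamma_k$ do not depend on $N,n,b,h$. Applying (7.13) and (7.14) along an auxiliary sequence with $Mh^2/n\to\infty$ shows that $|\Gamma_k|\le C(1+|k|)^{-3d/2}$. Both series thus have uniformly small tails, and summing (7.13) proves the theorem. □

*Proof of Theorem 6.* Take $J=1/\tau_N$. By Theorem 5, $\sigma^2/v_N\to1$ in probability and $(J\sigma^2)^{-1}=O_P(1)$. Lemmas 3(b) and 4 give the Wasserstein bound, and Theorem 4 gives the centering. For the last assertion, apply the proof of Theorem 2 conditionally, on sets of sites where $T/J$ and $(J\sigma^2)^{-1}$ are bounded. □

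*Positivity for Matérn fields.* Clearly $V_1>0$. The orthogonal projection of $Z_e$ on the linear span of the field is $a_eY_j+a_e'Y_\ell$. The coefficients converge uniformly on $E_b$, and their sum tends to $a_*=f_0(x+y)/\{R_Y(0)+R_Y(s_0)\}$. By (7.12) and the exponential decay of $R_Y$, the projection of $\hat f$ has variance
$$A_4A_2^{-2}n^{-1}a_*^2\int R_Y+o_P(\tau_N).$$
This is at most $\sigma^2$. Taking $Mh^2/n\to\infty$ gives $V_0\ge A_4A_2^{-2}a_*^2\int R_Y$, which is positive if $x+y\ne0$. □

### 7.4 Proofs for Section 6

*Proof of the upper bound in Theorem 7.* If $r_1=1$, use the estimator zero. Otherwise, suppose thinning keeps $n_*>0$ pairs. Each cell holds at most $2h^{-2}$ of them, and each site belongs to at most $2h^{-1}$. By (2.4), $I\ge n_*h^2/7$.

At most $n_*h^2$ cells and $2n_*h$ sites reach their caps. Together with the kept pairs, they cover $E_b$. Hence $\mathcal C(b,h)\le4n_*h^2\le28I$.

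By Theorem 1, the variance is at most $C/\mathcal C(b,h)$. The bias is at most $C(b+h^2)$ on $\mathcal P_1$. Optimizing over $(b,h)$ proves the bound. □

*Proof of the lower bounds in Theorem 7.* Put $\epsilon=r_\gamma/4$, $h=\epsilon^{1/2}$, and $b=b_0\epsilon^{1/\gamma}$. Then $4\epsilon\le2\epsilon+\mathcal C(b,h)^{-1/2}$, so

$$\epsilon^2\,\mathcal C(b,h)\le1/4.\tag{7.15}$$

*Step 1: two stationary fields.* We use the hard-core process of Matérn (1960), which deletes from a unit Poisson process every point that has another point within a given distance. Let $\Phi$ and $\Psi$ be independent processes of this kind, with distances $2\|s_0\|$ and $1$.

Let $\mathcal T$ consist of the points $t\in b\Psi$ that lie within $b_0/2$ of some $z\in\Phi$. This $z=z(t)$ is unique. The process $\mathcal T$ is stationary with intensity $\lambda_0b^{-d}$, where $\lambda_0>0$ depends only on $d$ and $s_0$. The open balls $B(t,b/2)$ and $B(t+s_0,b/2)$, $t\in\mathcal T$, are all disjoint. They lie in $B(z(t),b_0)$ and $B(z(t)+s_0,b_0)$, respectively.

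Attach independent signs $\varepsilon_t$ of mean zero to the points of $\mathcal T$, and independent signs $\zeta_z$ of mean $\vartheta$ to the points of $\Phi$. Choose a smooth nonzero $\chi:\mathbb R^d\to[0,1]$ supported in $B(0,1/2)$. Choose a smooth $\beta:\mathbb R\to[-1,1]$ supported in $[-1,1]$, with $\int\beta=0$ and $\beta(0)=1$. Let $p_0$ be the standard normal density, and let $a_0$ be its minimum over points within distance one of $x$ or $y$.

Given the point processes and signs, let the $Y(s)$ be independent with densities

$$p_0(u)+a_0\sum_{t\in\mathcal T}\varepsilon_t\Big[\chi\Big(\frac{s-t}b\Big)\beta\Big(\frac{u-y}h\Big)+\zeta_{z(t)}\,\chi\Big(\frac{s-t-s_0}b\Big)\beta\Big(\frac{u-x}h\Big)\Big].$$

At most one product is nonzero at each $s$, so this is a density bounded by $2p_0\le1$. Denote the resulting stationary law by $P_\vartheta$. Its joint densities are at most one. Its range of dependence is bounded in terms of $s_0$ alone. Thus (I)(i, ii) hold with $H=0$ when $C_0$ is large.

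For $s\in\mathcal U$, averaging over the signs leaves only terms in which $0\in B(t,b/2)$ and $s\in B(t+s_0,b/2)$ for the same $t$. Campbell's formula gives

$$f(u,v;s)=p_0(u)p_0(v)+\vartheta a_0^2\lambda_0\,\beta\Big(\frac{u-x}h\Big)\beta\Big(\frac{v-y}h\Big)\int\chi\Big(t+\frac{s-s_0}b\Big)\chi(t)\,dt.$$

Take $\vartheta=c_*\epsilon$, with a small constant $c_*>0$. Since $\vartheta h^{-2}=c_*$ and $\vartheta b^{-\gamma}=c_*b_0^{-\gamma}$, both $P_0$ and $P_\vartheta$ belong to $\mathcal P_\gamma$. Their values of $f_0$ differ by $c_*\epsilon\,a_0^2\lambda_0\int\chi^2$.

*Step 2: information about one sign.* Condition on $(\Phi,\Psi)$. The observations in $B(z,b_0)\cup B(z+s_0,b_0)$ form independent blocks, indexed by $z\in\Phi$. The other observations are independent of these blocks and have a law free of $\vartheta$.

Let $\Lambda_\pm$ be the density of block $z$ given $\zeta_z=\pm1$. Under $P_\vartheta$ the block has density
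$$\Lambda_0+\vartheta(\Lambda_+-\Lambda_-)/2,\qquad\Lambda_0=(\Lambda_++\Lambda_-)/2.$$
Let $\Omega_z$ be the event that, for some $t$ with $z(t)=z$, there are sites satisfying

$$s_j\in B(t+s_0,b/2),\quad s_\ell\in B(t,b/2),\quad|Y_j-x|\le h,\quad|Y_\ell-y|\le h.\tag{7.16}$$

Up to a factor free of the signs, $\Lambda_\pm$ is a product over $t$ of terms $E\{F_t(\varepsilon_t)G_t(\pm\varepsilon_t)\}$. Here $F_t$ and $G_t$ are the likelihoods in the two small balls. Outside $\Omega_z$, for each $t$ one of $F_t$ and $G_t$ does not depend on its argument. Since $\varepsilon_t$ is symmetric, $\Lambda_+=\Lambda_-$ there.

It follows that $|\Lambda_+-\Lambda_-|/2\le\Lambda_01_{\Omega_z}$. The chi-squared divergence of the block is therefore at most $\vartheta^2P_0(\Omega_z\mid\Phi,\Psi)$. The Kullback–Leibler divergence is bounded by the chi-squared divergence, adds over independent blocks, and cannot increase when $(\Phi,\Psi)$ is discarded. For the laws of the observations we obtain

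$$\mathrm{KL}(P_\vartheta,P_0)\le\vartheta^2E_0\sum_{z\in\Phi}1_{\Omega_z}.$$

*Step 3: counting with a cover.* For each $z$ at which $\Omega_z$ occurs, choose one pair satisfying (7.16). The chosen pairs belong to $E_b$, and no two share a site. By the hard-core property of $\Phi$, at most $C$ of them lie in one cell.

Fix a cover of $E_b$. Its cells account for at most $Cn_0$ chosen pairs. Each listed site accounts for at most one, and only if its value is within $h$ of $x$ or $y$, which has probability at most $4h$. Each listed pair is chosen with probability at most $4h^2$. Minimizing over covers and using (7.15), we get

$$\mathrm{KL}(P_\vartheta,P_0)\le C\vartheta^2\,\mathcal C(b,h)\le Cc_*^2.$$

For small $c_*$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point bound (Tsybakov 2009, Chapter 2) then shows that every estimator has, under one of the two laws, mean squared error at least $1/16$ of the squared difference between the two values of $f_0$. Hence $\mathcal R_\gamma\ge\epsilon/C$. □

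*Proof of Corollary 1.* Since $\mathcal C$ is nondecreasing in both arguments, every admissible $(b,h)$ satisfies

$$r_\gamma\ge\min\{b^\gamma,\ h^2,\ \mathcal C(b,h)^{-1/2}\}.\tag{7.17}$$

(a) For $b=h=\epsilon_N^{1/2}$ we have $\min(n,Mh^2)=\epsilon_N^{-2}$. Covering by cells alone, or by pairs alone, gives
$$\mathcal C(b,h)\le\min(Cn,\,h^2\#E_b)=O_P(\epsilon_N^{-2}).$$
The lower bound follows from (7.17) and Theorem 7. For the upper bound, Assumption (IV) holds and $\tau_N\le2\epsilon_N^2$. Uniformly on $\mathcal P_2$, the bias is $O_P(\epsilon_N)$ by (7.10) and Taylor's formula. The variance is $O_P(\epsilon_N^2)$ by Lemma 3(a) and Lemma 4, whose proof involves only the sites.

(b) Covering by all sites gives $\mathcal C\le Nh$. Taking $b=b_0$ and $h=N^{-1/5}$ in (7.17) proves the lower bound.

For the upper bound, let $k=\lceil N^{1/5}\rceil$, $h=1/k$, and $b=b_0h^2$. Choose $\lfloor N/(2k)\rfloor$ widely separated points $z$. Place $k$ sites within $b/2$ of each $z$, and $k$ within $b/2$ of each $z+s_0$. Give equal weights to the $k^2$ pairs of $E_b$ in each group. By (2.4), $I\ge\lfloor N/(2k)\rfloor/4$. The variance and the squared bias are then both $O(N^{-4/5})$.

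(c) Here $\#E_{b_0}=O(N)$, so $\mathcal C(b_0,h)=O(Nh^2)$. Take $h=N^{-1/6}$ in (7.17). □
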